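\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{defn}[theorem]{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,\,#2\rangle}
\DeclareMathOperator{\poly}{poly}
\DeclareMathOperator*{\avg}{avg}

\title{Bregman near neighbors in high dimensions:\\ A relaxed triangle inequality is enough}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\emph{Bregman divergences} are widely used to compare distributions, spectra and model parameters. The known data structures for \emph{approximate nearest neighbor} (ANN) search under a general Bregman divergence are exponential in the dimension $d$. In high dimensions the problem is as hard as partial match unless one bounds the \emph{asymmetry} $\mu=\sup D(x,y)/D(y,x)$. We show that this one assumption, which is equivalent to a relaxed triangle inequality, suffices. The divergence need not be decomposable, defective, or close to a Mahalanobis distance.

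For every Bregman divergence of asymmetry $\mu$ on $\R^d$, given by a first-order oracle, we build a tree of size $O(d^2n^{1+\rho})$ that answers a query by solving $O(\log n)$ small convex programs. Its approximation factor is $(\rho^{-1}\log(d\mu\log n))^{O(\log\mu)}$. The main tool is a convex form of Frink's metrization lemma: the neighborhoods that repair the triangle inequality can be chosen convex, and we can optimize over them in polynomial time.

We also show that a divergence of asymmetry $\mu$ can simulate the $\Theta(\log\mu)$-th power of the Euclidean distance. Hence the exponent of $1/\rho$ cannot be improved without a superpolynomial improvement for Euclidean search. Finally, under SETH no factor below $\mu$ is achievable.
\end{abstract}

\section{Introduction}

Similarity search in text, speech and image collections often uses a distance that comes from a statistical model. Many of these distances are \emph{Bregman divergences}~\cite{bregman}. Each is the error $D(x,y)$ made at $x$ by the tangent plane at $y$ of some convex function $\phi$. The class is as large as the class of convex functions, and its members are usually neither symmetric nor subject to the triangle inequality.

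Abdullah, Moeller and Venkatasubramanian~\cite{amv} gave the first ANN structures with guarantees in this setting. They assume that $\phi$ is a sum of univariate functions and that $\sqrt D$ is \emph{defective}, which is a strong substitute for the triangle inequality. Their bounds, like the later ones of~\cite{aafm}, are exponential in $d$, although the motivating data is high dimensional. An attempt to remove this dependence led instead to a lower bound~\cite{av}. The problem gets harder as the asymmetry $\mu$ grows, and for unbounded $\mu$ it contains partial match. This leaves a basic question. Is asymmetry the only obstacle to Bregman search in high dimensions?

In this paper we show that it is, up to a polylogarithmic approximation factor. For every Bregman divergence of asymmetry at most $\mu$, where $\mu\ge2$, and every $\rho\in(0,1)$, we obtain approximation
\[
c=\left(\frac{\log(d\mu\log n)}{\rho}\right)^{O(\log\mu)}
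\]
with $O(d^2n^{1+\rho})$ space and query time polynomial in $d$ and $\log n$ (Theorem~\ref{main}). Taking $\rho=1/\log n$ gives space linear in $n$. The algorithm sees $\phi$ only through values and gradients. To our knowledge, no earlier structure for this class combines sublinear query time with polynomial dependence on $d$.

The class is closed under sums and affine substitutions. It contains the divergences of all convex polynomials of bounded degree, and those of log-partition functions with bounded energies. It is much larger than the class in~\cite{amv}. Already $\phi(x)=x^4$ has bounded asymmetry, while $\sqrt D$ is not defective on any interval containing $0$.

Two lower bounds explain the form of $c$. First, an exponent $o(\log\mu)$ on $1/\rho$ would give Euclidean search with space $n^{1+\rho}$ and approximation $(1/\rho)^{o(1)}$ (Corollary~\ref{euclid}). The best known factor is $\Theta(\rho^{-1/2})$, and it is optimal in several restricted models. Second, under the strong exponential time hypothesis (SETH) the factor cannot be less than $\mu$ (Theorem~\ref{seth}). So the $(1+\eps)$ guarantee of~\cite{amv} cannot be kept in this generality.

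\subsection{Overview of Techniques}

\paragraph{Ladders.}
In a metric space, the balls of radii $r,2r,\dots,Jr$ about two points at distance $r$ interlace: each ball about one point lies in the next ball about the other. We call such a family a \emph{ladder}. Our data structure needs a ladder of \emph{convex} sets with polylogarithmically many rungs. Its approximation factor is essentially the radius of the top rung divided by $r$.

Suppose that the triangle inequality holds only up to a factor $K=\poly(\mu)$. Applying it once per rung gives radius about $K^Jr$. The convexity of $\phi$ improves this to $(KJ)^{O(\mu)}r$. The classical remedy~\cite{frink} is to replace balls by the sets reachable in $t$ steps of length $r$, which gives $J^{O(\log K)}r$. But these sets are not convex, and membership in them is a shortest path problem in $d$ dimensions.

\paragraph{A convex binary counter.}
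We attain the classical radius with convex sets. We use chains of only $\log_2J$ links, and charge each link the largest amount by which it can increase the divergence to a third point beyond a factor $K$. This charge is not convex. However, with geometrically decreasing weights, the concave part of each link is cancelled by the convex part of the link before it. The $t$-th rung consists of the endpoints of the chains whose links respect budgets given by the binary digits of $t$. To pass from $t$ to $t+1$ we perform a carry, which replaces all the short links by one longer link.

\paragraph{Cutting the point set.}
We represent a point by the projection of a common center onto one rung of its ladder. In the norm given by the covariance of the data, all relevant lengths lie between $1/\poly(\mu)$ and $O(\sqrt d)$. So there are only $O(\log d\mu)$ scales, and on some rung most projections have almost stopped moving. The projection for a nearby query is then trapped next to the projection for its neighbor. A random hyperplane cuts the projections, and we store the few points near the cut on both sides.

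\section{Related Work}

Cayton~\cite{cayton} and Pham and Wagner~\cite{pw} adapt ball trees and kd-trees to Bregman divergences, without worst-case time bounds. In fixed dimension, Abdelkader, Arya, da Fonseca and Mount~\cite{aafm} remove decomposability from~\cite{amv} and obtain $O(\log(n/\eps))$ query time. They assume $\tau$-admissibility, which implies bounded asymmetry, and their space has a factor $\tau^d/\eps^{d/2}$. Abdullah and Venkatasubramanian~\cite{av} show that a non-adaptive structure with $t$ probes and approximation $c$ needs space $n^{1+\Omega(\mu/ct)}$ when $d\ge\mu\log n$.

Some divergences are within a known factor of an explicit squared Euclidean distance. Examples are the $\mu$-similar divergences of~\cite{ab}, and the Kullback--Leibler divergence with bounded likelihood ratios. For these, Euclidean hashing~\cite{im} gives a dimension-free factor, which we do not improve. Our concern is a general $\phi$, for which no such comparison is available.

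The closest work in spirit is on normed spaces. Andoni, Naor, Nikolov, Razenshteyn and Waingarten obtain approximation $O(\log d)$ for every norm in the cell-probe model~\cite{annrw1}, using Naor's spectral gap inequality~\cite{naor}, and $d^{o(1)}$ with efficient queries~\cite{annrw2}; see also~\cite{knt}. These arguments use the triangle inequality and translation invariance, and we have neither.

Several of our ingredients are standard. Ring separators with repeated points appear in~\cite{hm,amv}, and repeating the points near a cut also underlies Indyk's $\ell_\infty$ tree~\cite{indyk} and spill trees~\cite{spill}. Random hyperplanes were used for hashing by Charikar~\cite{charikar}. Indexing neighborhoods by binary expansions goes back to the metrization theorems of Urysohn, Birkhoff and Kakutani. The relation between asymmetry and a relaxed triangle inequality is familiar from the study of the Monge--Amp\`ere equation~\cite{fm}. We include a short dimension-free proof.

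\section{Definitions}\label{sec:defn}

Let $\Omega\subseteq\R^d$ be convex, and let $\phi:\Omega\to\R$ be strictly convex and continuously differentiable. We write $y^*=\nabla\phi(y)$ and
\[
D(x,y)=\phi(x)-\phi(y)-\ip{y^*}{x-y}.
\]
This is convex in $x$. Let $D^+(x,y)$ and $D^-(x,y)$ be the larger and the smaller of $D(x,y)$ and $D(y,x)$.

\begin{defn}[Asymmetry]
$D$ has \emph{asymmetry at most $\mu$} if $D^+(x,y)\le\mu D^-(x,y)$ for all $x,y\in\Omega$.
\end{defn}

We assume that such a bound $\mu\ge2$ is known, and we set $K=3\mu^2$. The $n\ge4$ distinct data points $P$ and the queries lie in a compact convex set $M\subseteq\Omega$. A \emph{$c$-ANN} of $q$ is a point $p'\in P$ with $D(p',q)\le c\min_{p\in P}D(p,q)$. Our structure gives the stronger guarantee
\begin{equation}\label{goal}
D^+(p',q)\le c\min_{p\in P}D^-(p,q),
\end{equation}
so one answer serves for the left-sided, right-sided and symmetrized problems.

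\begin{defn}[Ladder]
A \emph{ladder} of height $J$, step $r$ and stretch $\Gamma$ assigns to each $y\in M$ compact convex sets $C_0(y),\dots,C_{J-1}(y)\subseteq M$ such that
\begin{itemize}
\item[(L1)] $y\in C_t(y)$, and $D(v,y)\le\Gamma r$ for all $v\in C_t(y)$;
\item[(L2)] if $D^-(y,y')\le r$ and $t<J-1$, then $C_t(y)\subseteq C_{t+1}(y')$.
\end{itemize}
\end{defn}
Taking $y'=y$ shows that the rungs $C_t(y)$ are nested.

\paragraph{The oracle.}
The \emph{tangent extension} of $\phi$ is the convex function
\[
\bar\phi(u)=\sup_{w\in\Omega}\bigl[\phi(w)+\ip{w^*}{u-w}\bigr],
\]
which agrees with $\phi$ on $\Omega$. We assume an oracle for $\phi$ and $\nabla\phi$ on $M$, and for the value and a subgradient of $\bar\phi$ on the slightly larger set
\[
M^+=\Bigl\{x+\tfrac{x-v}{K-1}:x,v\in M\Bigr\}.
\]
If $\Omega=\R^d$, or more generally if $M^+\subseteq\Omega$, this is the ordinary first-order oracle for $\phi$. If $\phi$ is decomposable and $\Omega$ is a box, $\bar\phi$ continues each summand linearly. We also give a weaker bound that never evaluates anything outside $M$.

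\paragraph{Computation model.}
We count real arithmetic operations, oracle calls, and uniform or Gaussian samples. The set $M$ has a separation oracle. A known number $\kappa\ge2$ bounds the numerical range: $M$ contains a Euclidean ball of radius $1/\kappa$, we have $|x|,|x^*|\le\kappa$ on $M$, and distinct data points have divergence at least $1/\kappa$. The running time is polynomial in $\log\kappa$. The space and the approximation factor do not depend on $\kappa$.

\section{Properties of Bregman Divergences}

We use two identities, both obtained by expanding the definition:
\begin{align}
D(x,z)&=D(x,y)+D(y,z)+\ip{x-y}{y^*-z^*},\label{three}\\
\ip{v-v'}{x^*-y^*}&=D(v,y)+D(v',x)-D(v,x)-D(v',y).\label{four}
\end{align}
In particular $\ip{x-y}{x^*-y^*}=D(x,y)+D(y,x)$.

\begin{lemma}[Relaxed triangle inequality]\label{tri}
For all $x,y,z\in\Omega$,
\[
D^+(x,z)\le K\bigl(D^-(x,y)+D^-(y,z)\bigr).
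\]
\end{lemma}
\begin{proof}
Let $m=(x+z)/2$. Since $x-m=m-z$, identity \eqref{three} gives
\[
D(x,z)=D(x,m)+2D(m,z)+D(z,m)\le3\mu\bigl(D(x,m)+D(z,m)\bigr).
\]
Moreover $D(x,m)+D(z,m)=\phi(x)+\phi(z)-2\phi(m)=D(x,y)+D(z,y)-2D(m,y)$. Hence $D(x,z)\le3\mu(D(x,y)+D(z,y))$. The right side is symmetric in $x$ and $z$, and $D\le\mu D^-$.
\end{proof}

The converse holds as well, so our hypothesis may be stated in either form.

\begin{lemma}\label{converse}
If $K'\ge1$ and $D(x,z)\le K'(D(x,y)+D(y,z))$ for all $x,y,z\in\Omega$, then $D$ has asymmetry at most $4K'^2$.
\end{lemma}
\begin{proof}
Let $s=1/(2K')$ and $y=z+s(x-z)$. By convexity $D(y,z)\le sD(x,z)$, so $D(x,z)\le2K'D(x,y)$. Since $z-y=\frac{s}{1-s}(y-x)$, identity \eqref{three} gives $D(z,x)\ge\ip{z-y}{y^*-x^*}\ge sD(x,y)$.
\end{proof}

In~\cite{amv}, $\sqrt D$ is called (right-sided) $\nu$-defective if $|\sqrt{D(x,z)}-\sqrt{D(y,z)}|\le\nu\sqrt{D(x,y)}$. By Cauchy--Schwarz this implies the hypothesis of Lemma~\ref{converse} with $K'=1+\nu^2$. So all defective divergences are covered by our results.

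We now define the charge for a link from $x$ to $v$. For $x,v\in M$, the \emph{excess} is
\[
E(x,v)=\sup_{w\in\Omega}\bigl[D(v,w)-K\,D(x,w)\bigr].
\]

\begin{lemma}\label{excess}
For all $x,v,y\in M$:
\begin{itemize}
\item[(a)] $D(v,x)\le E(x,v)\le K\,D(v,x)$;
\item[(b)] $D(v,y)\le E(x,v)+K\,D(x,y)$;
\item[(c)] $E(x,v)=\phi(v)-K\phi(x)+(K-1)\,\bar\phi\bigl(\frac{Kx-v}{K-1}\bigr)$.
\end{itemize}
\end{lemma}
\begin{proof}
The lower bound in (a) is the choice $w=x$, and the upper bound is Lemma~\ref{tri}. Part (b) is the choice $w=y$. For (c), let $\ell_w$ be the tangent plane at $w$, so that $D(\cdot,w)=\phi-\ell_w$. The expression in the supremum equals $\phi(v)-K\phi(x)+K\ell_w(x)-\ell_w(v)$. Since $\ell_w$ is affine, the last two terms equal $(K-1)\ell_w\bigl(\frac{Kx-v}{K-1}\bigr)$.
\end{proof}

\section{Convex Ladders}

\subsection{A ladder of balls}

We first record what ordinary Bregman balls can do.

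\begin{lemma}\label{balls}
Let $\Gamma=(2KJ)^{\mu+1}$. The sets $C_t(y)=\{v\in M:D(v,y)\le(t+1)\Gamma r/J\}$ form a ladder of height $J$, step $r$ and stretch $\Gamma$.
\end{lemma}
\begin{proof}
Only (L2) needs proof. Let $v\in C_t(y)$, $v_s=y+s(v-y)$ and $g(s)=D(v_s,y)$. Then
\[
sg'(s)=D(v_s,y)+D(y,v_s)\ge(1+1/\mu)g(s),
\]
so $g(s)\le s^{1+1/\mu}g(1)$ on $(0,1]$. For $s=(2KJ)^{-\mu}$ this gives $D(v_s,y)\le r$. If $D^-(y,y')\le r$, then $D(v_s,y')\le2Kr$ by Lemma~\ref{tri}. The function $D(\cdot,y')-D(\cdot,y)$ is affine, nonnegative at $y$, and at most $2Kr$ at $v_s$. Its value at $v$ is therefore at most $2Kr/s=\Gamma r/J$.
\end{proof}

\subsection{A ladder of chains}

The next lemma reduces the exponent from $\mu+1$ to $O(\log\mu)$.

Let $J=2^h$ with $h\ge1$, and let $\Lambda=5K^2$. A \emph{chain from $y$} is a sequence $x_0=y,x_1,\dots,x_h$ in $M$. For $0\le t<J$ write $t=\sum_{k=1}^ht_k2^{k-1}$ with $t_k\in\{0,1\}$. For $1\le l\le h$, define the partial costs of the chain and their budgets by
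\[
\Psi_l=\sum_{k=1}^lK^{-k}E(x_{k-1},x_k),\qquad B_l(t)=r\Bigl(1+\sum_{k=1}^lt_k\Lambda^k\Bigr).
\]
The chain is \emph{$t$-feasible} if $\Psi_l\le B_l(t)$ for every $l$. Let $C_t(y)$ be the set of endpoints $x_h$ of the $t$-feasible chains from $y$.

\begin{lemma}[Convex metrization]\label{chains}
Each $\Psi_l$ is a convex function of $(x_1,\dots,x_h)$. The sets $C_t(y)$ form a ladder of height $J$, step $r$ and stretch $\Gamma=J^{6\log_2K}$.
\end{lemma}
\begin{proof}
Substitute Lemma~\ref{excess}(c) into $\Psi_l$. The terms $K^{-k}\phi(x_k)-K^{-(k-1)}\phi(x_{k-1})$ telescope, leaving
\begin{equation}\label{convex}
\Psi_l=K^{-l}\phi(x_l)-\phi(y)+(K-1)\sum_{k=1}^lK^{-k}\,\bar\phi\Bigl(\frac{Kx_{k-1}-x_k}{K-1}\Bigr).
\end{equation}
This is convex and lower semicontinuous. So the feasible chains form a compact convex set, and so does its projection $C_t(y)$.

For (L1), the constant chain has cost $0$, so $y\in C_t(y)$. Lemma~\ref{excess}(b) and induction on $l$ give
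\begin{equation}\label{reach}
K^{-l}D(x_l,y)\le\Psi_l.
\end{equation}
Hence a feasible chain has $D(x_h,y)\le2r(K\Lambda)^h\le K^{6h}r=\Gamma r$.

For (L2), take a $t$-feasible chain from $y$, and let $D^-(y,y')\le r$. Let $i$ be the least index with $t_i=0$. Passing to $t+1$ sets digit $i$ and clears the lower digits. Put $B=B_i(t)=r(1+\Lambda+\dots+\Lambda^{i-1})$, so that $r\le B\le2r\Lambda^{i-1}$. For every $l\ge i$,
\[
B_l(t+1)-B_l(t)=r\Lambda^i-(B-r)\ge(\Lambda/2-1)B\ge2K^2B.
\]
Define a chain from $y'$ by $x'_k=y'$ for $k<i$ and $x'_k=x_k$ for $k\ge i$. Its costs are $\Psi'_l=0$ for $l<i$. By Lemma~\ref{excess}(a), Lemma~\ref{tri} and \eqref{reach},
\[
\Psi'_i=K^{-i}E(y',x_i)\le K^{1-i}D(x_i,y')\le K^{2-i}\bigl(D(x_i,y)+r\bigr)\le K^2(B+r)\le2K^2B.
\]
The later links are unchanged, so for $l\ge i$ we get $\Psi'_l\le\Psi'_i+\Psi_l\le2K^2B+B_l(t)\le B_l(t+1)$. The new chain is $(t+1)$-feasible and still ends at $x_h$.
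\end{proof}

\section{Computing a separator}\label{sec:sep}

We now split a set $S\subseteq P$ of $s\ge2$ points into at most three overlapping children. Let $\xi\in(0,1/2)$ be the allowed probability of misrouting a query. We use the parameters
\[
\beta=10^{-4},\qquad\pi_0=\frac1{28000},\qquad L=\sqrt{2\ln\frac4{\pi_0\xi}},\qquad N=\bigl\lfloor\log_2(168K^3\sqrt d)\bigr\rfloor+1 .
\]
Let $W$ be the least even integer above $C_0L^2N/\rho^2$, where $C_0$ is a large absolute constant. Let $J$ be the least power of two above $NW$. We use ladders of height $J$ and stretch $\Gamma$, from either Lemma~\ref{balls} or Lemma~\ref{chains}, and we set
\[
c=40K^3\Gamma .
\]
To minimize a convex function over a rung \emph{up to $\eta$} means to find, deterministically, a point of the rung whose value is within $\eta$ of the minimum. Section~\ref{sec:num} shows how to do this.

We describe one random \emph{trial}, in three steps. Trials are repeated until the children have acceptable sizes.

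\subsection{The ring}

For $p\in S$, let $R(p)$ be the least radius such that more than half of the points $p'\in S$ have $D(p',p)\le R(p)$. Choose $z\in S$ uniformly at random and put $R=R(z)>0$. Call $z$ \emph{good} if $R(p)\ge R$ for at least $0.9s$ points $p$. This happens with probability at least $1/10$. Each such $p$ has at least $s/2$ points $p'$ with $D(p',p)\ge R$. Therefore
\begin{equation}\label{far}
\text{if $z$ is good, at least $0.45s^2$ ordered pairs in $S$ have $D^+(p,p')\ge R$.}
\end{equation}
The trial uses the ladder of step $r=R/(4K\Gamma)$. Thus $D(v,y)\le R/(4K)$ for all $v\in C_t(y)$.

Let $a^*_t(y)=\min_{v\in C_t(y)}D(v,z)$, and let $a_t(y)$ be this value computed up to $\eta=R/J$. Choose $\tau\in\{0,2,\dots,J-4\}$ and $T\in[2R,3R]$ uniformly, and define
\[
S_{\rm in}=\{p\in S:a_{\tau+2}(p)\le T+\eta\},\qquad S_{\rm out}=\{p\in S:a_\tau(p)>T-\eta\}.
\]
A query $q$ is routed to $S_{\rm in}$ if $a_{\tau+1}(q)\le T$, and to $S_{\rm out}$ otherwise.

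\begin{lemma}\label{ring}
Let $p\in S$ and $q\in M$.
\begin{itemize}
\item[(a)] If $D^-(p,q)\le r$, then $q$ is routed to a set containing $p$. In particular $S_{\rm in}\cup S_{\rm out}=S$.
\item[(b)] If $D^-(p,q)>r$ and $D^+(z,q)>c\,D^-(p,q)$, then $q$ is routed to $S_{\rm out}$ and $p\in S_{\rm out}$.
\item[(c)] $|S_{\rm out}|<s/2$, and the expected size of $S_{\rm in}\cap S_{\rm out}$ is at most $7s/J$.
\item[(d)] $D^+(x,x')\le10K^2R$ for all $x,x'\in S_{\rm in}$.
\end{itemize}
\end{lemma}
\begin{proof}
(a) By (L2), $a^*_{\tau+2}(p)\le a^*_{\tau+1}(q)\le a^*_\tau(p)$. Hence $a_{\tau+2}(p)-\eta\le a_{\tau+1}(q)\le a_\tau(p)+\eta$, which gives the first claim. For the second, take $q=p$.

(b) We have $cr=10K^2R$, so $D^+(z,q)>10K^2R$. By Lemma~\ref{tri},
\[
D^-(z,p)\ge D^+(z,q)/K-D^-(p,q)>(c/K-1)r\ge9KR .
\]
Let $y\in\{p,q\}$, and let $v$ lie in any rung of $y$. Then $D(v,z)\ge D^+(z,y)/K-R/(4K)>4R>T$.

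(c) More than half of the points have $D(p,z)\le R$, and these have $a_\tau(p)\le R+\eta\le T-\eta$. A point $p$ lies in both sets only if $a^*_{\tau+2}(p)-\eta\le T\le a^*_\tau(p)+2\eta$. As $\tau$ ranges over its $J/2-1$ values, the intervals $[a^*_{\tau+2}(p),a^*_\tau(p)]$ have disjoint interiors. So this event has probability at most $1/(J/2-1)+3\eta/R\le7/J$.

(d) For $x\in S_{\rm in}$ there is a point $v$ with $D(v,z)\le4R$ and $D(v,x)\le R$. Hence $D^+(x,z)\le5KR$. Now apply Lemma~\ref{tri} once more.
\end{proof}

If $|S_{\rm in}|\le0.9s$, the trial ends here with children $S_{\rm in}$ and $S_{\rm out}$. Otherwise we split $A=S_{\rm in}$ further.

\subsection{Choosing representatives}

Let $m_0$ and $\Sigma$ be the mean and the covariance matrix of the uniform distribution on $A$. Put $Q=\Sigma+(R/\kappa)^2I$ and $\|v\|^2=v^\top Q^{-1}v$. Then $\avg_{p\in A}\|p-m_0\|^2=\operatorname{tr}(Q^{-1}\Sigma)\le d$. In this norm the ladders of distant points stay apart.

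\begin{lemma}\label{apart}
Let $p,p'\in A$ with $D^+(p,p')\ge R$. If $v\in C_t(p)$ and $v'\in C_t(p')$, then $\|v-v'\|\ge1/(21K^3)$.
\end{lemma}
\begin{proof}
Let $u=\nabla\phi(p)-\nabla\phi(p')$. By Lemma~\ref{tri}, both $D(v,p')$ and $D(v',p)$ are at least $R/K-R/(4K)$. So \eqref{four} gives $\ip{v-v'}{u}\ge R/K$. The same identity and Lemma~\ref{ring}(d) give $|\ip{x-x'}{u}|\le20K^2R$ for all $x,x'\in A$. Since $|u|\le2\kappa$,
\[
u^\top Qu\le(20K^2R)^2+4R^2\le(21K^2R)^2 .
\]
Finally $\ip{v-v'}{u}\le\|v-v'\|\,(u^\top Qu)^{1/2}$ by Cauchy--Schwarz.
\end{proof}

We proceed in rounds $k=0,\dots,N-1$, at the scales $\sigma_k=4\sqrt d/2^k$. Round $k$ starts with a center $m_k\in M$ and points $v_p\in C_{kW}(p)$ such that
\begin{equation}\label{inv}
\|v_p-m_k\|\le\sigma_k\quad\text{for at least $15/16$ of the points $p\in A$.}
\end{equation}
For $k=0$ we take $v_p=p$, and \eqref{inv} is Markov's inequality. Writing $m=m_k$ and $\sigma=\sigma_k$, the round does the following.

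\begin{enumerate}
\item For each $p\in A$ and each even $t\in[kW,(k+1)W]$, minimize $\|\cdot-m\|^2$ over $C_t(p)$ up to $\sigma^2/W$. Keep the best among the result, $p$, $v_p$, and the points kept for smaller $t$ in this round. Let $b_t(p)$ be its value. Then $b_t(p)$ is nonincreasing in $t$.
\item Fix the even $t\in[kW,(k+1)W)$ that minimizes
\[
\avg_{p\in A}\ \ln\frac{b_t(p)+\sigma^2}{b_{t+2}(p)+\sigma^2}.
\]
The point $w_p\in C_t(p)$ kept for this $t$ is the \emph{representative} of $p$.
\item Call $p$ \emph{popular} if $\|w_{p'}-w_p\|\le\sigma/2$ for at least $15/16$ of the points $p'\in A$. Test $\lceil\log_2(2N)\rceil$ independent uniform points of $A$. If none is popular, \emph{stop}. If some $p_0$ is popular, set $m_{k+1}=w_{p_0}$ and $v_p=w_p$ for all $p$. This gives \eqref{inv} for $k+1$.
\end{enumerate}
If no round stops, the trial is discarded. A stop is \emph{sound} if at most half of the points are popular.

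\begin{lemma}\label{stop}
Fix a good $z$ and an outcome of the ring with $|A|>0.9s$. The rounds end in a sound stop with probability at least $1/2$.
\end{lemma}
\begin{proof}
Suppose that no round stops. Then \eqref{inv} holds for $k=N$, on a set $G$ of more than $0.84s$ points. Fewer than $0.3s^2$ ordered pairs lie outside $G\times G$, so by \eqref{far} some $p,p'\in G$ have $D^+(p,p')\ge R$. But $\|v_p-v_{p'}\|\le2\sigma_N<1/(21K^3)$, contrary to Lemma~\ref{apart}. So some round stops. Each round makes an unsound stop with probability at most $1/(2N)$.
\end{proof}

From now on $m$, $\sigma$, $t$ and $w_p$ refer to the round that stops. The representative $w_q$ of a query $q$ is found by minimizing $\|\cdot-m\|^2$ over $C_{t+1}(q)$ up to $\sigma^2/W$. For $p\in A$, define $e_p>0$ by
\[
e_p^2=4\bigl(b_t(p)-b_{t+2}(p)\bigr)+6\sigma^2/W .
\]

\begin{lemma}\label{stable}
If $p\in A$ and $D^-(p,q)\le r$, then $\|w_p-w_q\|\le e_p$. Moreover
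\[
\avg_{p\in A}\ \frac{e_p^2}{\|w_p-m\|^2+\sigma^2}\le\frac{30N}{W}.
\]
\end{lemma}
\begin{proof}
By (L2), $C_t(p)\subseteq C_{t+1}(q)\subseteq C_{t+2}(p)$. The first inclusion gives $\|w_q-m\|^2\le b_t(p)+\sigma^2/W$. By the second inclusion and convexity, the midpoint $\bar w$ of $w_p$ and $w_q$ lies in $C_{t+2}(p)$. So $\|\bar w-m\|^2\ge b_{t+2}(p)-\sigma^2/W$. The parallelogram law now gives
\[
\|w_p-w_q\|^2=2\|w_p-m\|^2+2\|w_q-m\|^2-4\|\bar w-m\|^2\le e_p^2 .
\]

For the second claim, suppose that round $k$ stops. In each earlier round $j$, some representative is within $\sigma_j$ of $m_j$ and within $\sigma_j/2$ of $m_{j+1}$. Hence $\|m-m_0\|\le3\sigma_0=12\sqrt d$, and $\avg_p\|p-m\|^2\le145d$. The $W/2$ averages in step~2 telescope. By Jensen's inequality their sum is at most
\[
\avg_{p\in A}\ \ln\bigl(1+\|p-m\|^2/\sigma^2\bigr)\le\ln\bigl(1+145\cdot4^k/16\bigr)\le3N .
\]
So the smallest of them is at most $6N/W$. Since $1-1/x\le\ln x$, the average in the statement is at most $24N/W+6/W$.
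\end{proof}

\subsection{The hyperplane}

For $w\in\R^d$ let $\hat w=(Q^{-1/2}(w-m),\sigma)\in\R^{d+1}$. Draw a standard Gaussian vector $g\in\R^{d+1}$, and put $F(w)=\ip{g}{\hat w}$. Define
\[
A_+=\{p\in A:F(w_p)\ge-Le_p\},\qquad A_-=\{p\in A:F(w_p)\le Le_p\}.
\]
The children are $A_+$, $A_-$ and $S_{\rm out}$. A query that the ring routes to $S_{\rm in}$ continues to $A_+$ if $F(w_q)\ge0$, and to $A_-$ otherwise.

\begin{lemma}\label{plane}
Fix all random choices made before $g$.
\begin{itemize}
\item[(a)] If $p\in A$, $D^-(p,q)\le r$ and $q$ is routed to $S_{\rm in}$, then $q$ continues to a child without $p$ with probability at most $2e^{-L^2/2}$.
\item[(b)] The expected size of $A_+\cap A_-$ is at most $sL\sqrt{30N/W}$.
\item[(c)] After a sound stop, with probability at least $1/1400$, each sign of $F(w_p)$ is taken by at least a $1/2800$ fraction of $A$.
\end{itemize}
\end{lemma}
\begin{proof}
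(a) The event requires $|F(w_q)-F(w_p)|>Le_p$. This difference is a centered Gaussian with standard deviation $\|w_p-w_q\|\le e_p$.

(b) $F(w_p)$ is a centered Gaussian of variance $\|w_p-m\|^2+\sigma^2$. So $|F(w_p)|\le Le_p$ has probability at most $Le_p/(\|w_p-m\|^2+\sigma^2)^{1/2}$. Apply Cauchy--Schwarz and Lemma~\ref{stable}.

(c) At least $1/2-1/16=7/16$ of the points $p\in A$ are unpopular and have $\|w_p-m\|\le\sigma$. So at least $7/256$ of the ordered pairs in $A$ satisfy $\|w_p-m\|\le\sigma$ and $\ell:=\|w_p-w_{p'}\|>\sigma/2$. For such a pair, $\hat w_p$ and $\hat w_{p'}$ span a parallelogram of area at least $\sigma\ell$. Their lengths are at most $\sqrt2\sigma$ and $\sqrt2\sigma+\ell$. The angle $\theta$ between them therefore satisfies
\[
\theta\ge\sin\theta\ge\frac{\ell}{\sqrt2\,(\sqrt2\sigma+\ell)}>\frac16 ,
\]
and their signs differ with probability $\theta/\pi>1/19$. Let $f\le1/2$ be the fraction of $A$ with the rarer sign. The fraction of pairs with different signs is at most $2f$, so $\mathbb E f\ge\frac12\cdot\frac7{256}\cdot\frac1{19}>\frac1{1400}$. Since $\mathbb E f\le\frac1{2800}+\frac12\Pr[f\ge\frac1{2800}]$, the claim follows.
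\end{proof}

We \emph{accept} a trial if each child has at most $(1-\beta)s$ points and the sizes of the children sum to at most $(1+\beta\rho)s$. The \emph{separator} is the first accepted trial.

\begin{lemma}\label{sep}
The expected number of trials is $O(1)$, and the children of the separator cover $S$. For fixed $p\in S$ and $q\in M$, with probability at least $1-\xi$, either $D^+(z,q)\le c\,D^-(p,q)$ or $q$ is routed to a child containing $p$.
\end{lemma}
\begin{proof}
The children cover $S$ by Lemma~\ref{ring}(a). Call a trial \emph{balanced} if it ends at the ring or if the event in Lemma~\ref{plane}(c) occurs. By Lemmas~\ref{stop} and~\ref{plane}(c), this has probability at least $\frac1{10}\cdot\frac12\cdot\frac1{1400}=\pi_0$.

Let $X=|S_{\rm in}\cap S_{\rm out}|+|A_+\cap A_-|$, where the second term is $0$ if no hyperplane is drawn. The sizes of the children sum to $s+X$. For large $C_0$, Lemmas~\ref{ring}(c) and~\ref{plane}(b) give
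\[
\mathbb E X\le s\Bigl(7/J+L\sqrt{30N/W}\Bigr)\le\beta\rho s\,\pi_0/2 .
\]
So with probability at least $\pi_0/2$ the trial is balanced and $X\le\beta\rho s$. In that case every child has at most $(1-\frac1{2800}+\beta)s\le(1-\beta)s$ points, and the trial is accepted.

By Lemma~\ref{ring}(a,b) and Lemma~\ref{plane}(a), a single trial produces children and violates the last claim with probability at most $2e^{-L^2/2}$. Conditioning on acceptance raises this to at most $4e^{-L^2/2}/\pi_0=\xi$.
\end{proof}

\section{Computing an approximate nearest neighbor}

\subsection{Preprocessing}
Set $H=\lceil\beta^{-1}\ln n\rceil$ and $\xi=1/(10H)$. Starting from $P$, apply Lemma~\ref{sep} recursively with fresh randomness, until each set has one point. Empty children are dropped. An internal node stores $z$ and the $O(d^2)$ numbers that define its routing rule. A leaf stores its point.

\begin{lemma}\label{size}
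The tree has depth at most $H$ and at most $2n^{1+\rho}$ nodes. The sizes of the sets on any one level sum to at most $n^{1+\rho}$.
\end{lemma}
\begin{proof}
Sizes shrink by a factor $1-\beta$ per level, which bounds the depth. If a node of size $s$ has children of sizes $s_i$, then
\[
\sum_is_i^{1+\rho}\le(1-\beta)^\rho(1+\beta\rho)\,s^{1+\rho}\le s^{1+\rho}.
\]
By induction this bounds both the level sums and the number of leaves by $n^{1+\rho}$. Every internal node has at least two children, since its children cover it and are smaller.
\end{proof}

\subsection{Query handling}
A query follows the routing rules from the root until it reaches a leaf or a dropped child. Among the data points stored along this path, it returns the one that minimizes $D^+(\cdot,q)$.

\begin{theorem}\label{main}
Let $D$ be a Bregman divergence of asymmetry at most $\mu$ on a convex subset of $\R^d$, in the model of Section~\ref{sec:defn}, and let $\rho\in(0,1)$. There is a randomized data structure that, for each fixed query, returns with probability at least $9/10$ a point satisfying \eqref{goal} with
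\[
c=\bigl(\rho^{-1}\log(d\mu\log n)\bigr)^{O(\log\mu)} .
\]
It uses $O(d^2n^{1+\rho})$ space, and the query time is $\poly(d,\log(\kappa c))\log n$. The expected construction time is $n^{1+\rho}\poly(d,1/\rho,\log(n\kappa c))$.

If $\phi$ and $\nabla\phi$ can be evaluated only on $M$, the same holds with $c=\bigl(\mu\rho^{-1}\log(d\mu\log n)\bigr)^{O(\mu)}$.
\end{theorem}
\begin{proof}
Let $p\in P$ minimize $D^-(p,q)$. Apply Lemma~\ref{sep} at each node on the path whose set contains $p$. With probability at least $1-H\xi=9/10$, its conclusion holds at all of them. Then either some stored point $z$ satisfies \eqref{goal}, or the query reaches a leaf storing $p$. In the second case $D^+(p,q)\le\mu D^-(p,q)\le c\,D^-(p,q)$.

The height of the ladders is
\[
J=O(N^2L^2/\rho^2)=O\bigl(\rho^{-2}\log^2(d\mu)\log\log n\bigr).
\]
Since $c=40K^3\Gamma$, Lemma~\ref{chains} gives the first value of $c$ and Lemma~\ref{balls} gives the second. The space bound is Lemma~\ref{size}. A query minimizes over at most two rungs per node. A trial on $s$ points minimizes over $O(Js)$ rungs and does $s\poly(d,J)$ other work. The time bounds follow from Lemmas~\ref{size} and~\ref{solve}.
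\end{proof}

Taking the best answer from $O(\log(1/\delta))$ independent trees reduces the failure probability to $\delta$.

\section{Lower bounds}

\subsection{The exponent $\log\mu$}

One might hope for a factor $\poly(\mu,\log d,1/\rho)$. The obstacle is that a Bregman divergence of small asymmetry can behave like a high power of a metric. The construction uses the classical triadic doubling measures (see~\cite{kahane}).

\begin{lemma}\label{cantor}
For every $k\ge2$ there are a strictly convex $C^1$ function $f$ on $[0,1]$ and an increasing bijection $\gamma$ of $[0,1]$ such that, for all $s,t\in[0,1]$,
\[
3^{-9k}|s-t|^k\le D_f(\gamma(s),\gamma(t))\le3^{3k}|s-t|^k .
\]
In particular $D_f$ has asymmetry at most $3^{12k}$.
\end{lemma}
\begin{proof}
Let $\lambda=3^{-k}\le1/9$. For $b\in(0,1/3]$ and $a=(1-2b)/(2-3b)$ we have $ab=(1-2a)(1-2b)$. This product tends to $0$ with $b$ and equals $1/9$ at $b=1/3$, so we can make it equal to $\lambda$. Let $X$ and $Y$ be the probability measures on $[0,1]$ that divide the mass of every triadic interval among its thirds in the proportions $(a,1-2a,a)$ and $(b,1-2b,b)$. All six proportions lie in $[\lambda,1)$.

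A triadic interval $I$ of level $j$ has $X(I)Y(I)=\lambda^j$. Two adjacent intervals of the same level have ternary addresses $u\,i\,2\cdots2$ and $u\,(i+1)\,0\cdots0$. The outer proportions are equal, so their $X$-masses differ by a factor of at most $1/\lambda$.

Now let $I$ be any interval, with $3^{-j}<|I|\le3^{1-j}$. It contains a triadic interval of level $j+1$, and it is covered by at most two adjacent ones of level $j-1$. Thus $\lambda^{j+1}\le X(I)Y(I)\le4\lambda^{j-2}$, and so
\begin{equation}\label{prod}
\lambda^2|I|^k\le X(I)Y(I)\le\lambda^{-3}|I|^k .
\end{equation}

Put $\gamma(s)=X([0,s])$, and define $f$ by $f'(\gamma(s))=Y([0,s])$. Let $I=[s,t]$ have left half $I_1$ and right half $I_2$. Then
\[
D_f(\gamma(t),\gamma(s))=\int_{\gamma(s)}^{\gamma(t)}\bigl(f'(x)-f'(\gamma(s))\bigr)\,dx
\]
lies between $X(I_2)Y(I_1)$ and $X(I)Y(I)$. By \eqref{prod},
\[
X(I_2)Y(I_1)\ge\frac{X(I_1)Y(I_1)\cdot X(I_2)Y(I_2)}{X(I)Y(I)}\ge\lambda^74^{-k}|I|^k\ge\lambda^9|I|^k .
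\]
For $D_f(\gamma(s),\gamma(t))$, exchange $I_1$ and $I_2$.
\end{proof}

\begin{corollary}\label{euclid}
Let $\mu\ge3^{24}$ and $k=2\lfloor(\log_3\mu)/24\rfloor$. There is a decomposable divergence of asymmetry at most $\mu$ on $[0,1]^d$, with $d\le m^k$, and a fixed map $\Phi$ from the Euclidean unit ball of $\R^m$ to $[0,1]^d$, with the following property. For every point set and query in the ball, a $c$-ANN among the images is a Euclidean $3^{12}c^{1/k}$-approximate nearest neighbor.
\end{corollary}
\begin{proof}
Since $k$ is even, Hilbert's identity~\cite{reznick} gives vectors $a_1,\dots,a_d$, with $d\le\binom{m+k-1}{k}\le m^k$, such that $|u|^k=\sum_j\ip{a_j}{u}^k$ for all $u\in\R^m$. In particular $|\ip{a_j}{u}|\le|u|$. Take $\phi(x)=\sum_jf(x_j)$ and $\Phi(u)_j=\gamma\bigl((1+\ip{a_j}{u})/2\bigr)$. Summing Lemma~\ref{cantor} over $j$ shows that $D(\Phi(u),\Phi(v))$ lies between $3^{-9k}$ and $3^{3k}$ times $(|u-v|/2)^k$.
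\end{proof}

The reduction acts on each point separately, so cell-probe lower bounds pass through it. For example, fix a constant $c'>1$. Andoni, Laarhoven, Razenshteyn and Waingarten~\cite{alrw}, sharpening~\cite{ptw}, show that a one-probe structure for $c'$-approximate Hamming search, with cells of $n^{o(1)}$ bits and success probability $2/3$, needs $n^{(c'/(c'-1))^2-o(1)}$ cells in a suitable dimension $n^{o(1)}$. Hamming distance is a squared Euclidean distance, so we may take $c'=3^{24}c^{2/k}$. For constant $\mu$ and $c$, one-probe Bregman search therefore needs
\[
n^{1+\Omega(c^{-2/k})}\quad\text{cells, where }k=\Theta(\log\mu).
\]
For large $c$ this improves the exponent $1+\Omega(\mu/c)$ of~\cite{av}, on this particular divergence. For small constant $\rho$, space $n^{1+\rho}$ then forces $c\ge(1/\rho)^{\Omega(\log\mu)}$, which has the same form as Theorem~\ref{main}. Our tree makes many adaptive probes, and no such unconditional bound is known for adaptive structures even in Euclidean space. For them the corollary is only a reduction.

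\subsection{No approximation below $\mu$}

It was observed in~\cite{amv} that a relaxed triangle inequality cannot support the usual $(1+\eps)$ analysis. In high dimensions the loss is inherent in the problem.

\begin{theorem}\label{seth}
Assume SETH, and fix $1\le c<\mu$ and $\eps>0$. There is an explicit Bregman divergence of asymmetry at most $\mu$, in dimension $n^{o(1)}$, for which no algorithm can preprocess $n$ points and answer $n$ $c$-ANN queries in total time $O(n^{2-\eps})$.
\end{theorem}
\begin{proof}
We use a theorem of Abboud, Rubinstein and Williams~\cite[Theorem 1.3]{arw}. Take families $\mathcal A$ and $\mathcal B$ of $n$ subsets of $[m]$, where $m=n^{o(1)}$ and all sets in $\mathcal B$ have size $k$. Under SETH, no algorithm running in time $O(n^{2-\eps})$ distinguishes the case that $B\subseteq A$ for some $A\in\mathcal A$ and $B\in\mathcal B$ from the case that $|A\cap B|\le k/2^{(\log n)^{1-o(1)}}$ for all such pairs.

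On $[1,\mu]^m\times[0,1]^m$ let $\phi(a,b)=\sum_i(b_i^2/a_i+\eta a_i^2)$, where $\eta=1/(nm\mu^2)$. Then
\[
D\bigl((a,b),(a',b')\bigr)=\sum_ia_i\Bigl(\frac{b_i}{a_i}-\frac{b_i'}{a_i'}\Bigr)^2+\eta|a-a'|^2 ,
\]
so $\phi$ is strictly convex and the asymmetry is at most $\mu$. Map $A$ to the data point with $b=0$, $a_i=1$ for $i\in A$, and $a_i=\mu$ otherwise. Map $B$ to the query with $a'=(1,\dots,1)$ and $b'$ the indicator vector of $B$. Their divergence is $|A\cap B|+\mu|B\setminus A|+O(1/n)$. In the first case some pair has divergence $k+o(1)$. In the second, every pair has divergence at least $(1-o(1))\mu k$. The answers to the $n$ queries tell these cases apart.
\end{proof}

\section{Numerical arguments}\label{sec:num}

We use the following form of the ellipsoid method~\cite[Theorem 2.4]{bubeck}. Let $\mathcal X\subset\R^\nu$ be a compact convex set with a separation oracle. Suppose that it contains a ball of radius $r_1$ and lies in a known ball of radius $r_2$. Let $f$ be convex, with a first-order oracle and $|f|\le V$ on $\mathcal X$. Then $O\bigl(\nu^2\log(\frac{r_2}{r_1}(2+\frac V\eta))\bigr)$ deterministic iterations produce a point \emph{of $\mathcal X$} whose value is within $\eta$ of the minimum.

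\begin{lemma}\label{solve}
Each minimization over a rung in Section~\ref{sec:sep} takes $\poly(d,\log(\kappa c))$ operations and oracle calls.
\end{lemma}
\begin{proof}
For the ladder of chains, let $\mathcal X\subseteq M^h$ be the set of $t$-feasible chains from $y$. Its dimension is $hd\le d\log_2c$. Formula \eqref{convex} gives a separation oracle that evaluates $\bar\phi$ only on $M^+$.

On $M$ we have $D\le4\kappa^2$. By Lemma~\ref{excess}(a), every chain has $\Psi_l\le6\kappa^2$. The constant chain has $\Psi_l=0$, and all budgets are at least $r$. By convexity, $\mathcal X$ contains a copy of $M^h$ scaled by $r/(6\kappa^2)$. Since $R\ge1/\kappa$, we have $r\ge1/(\kappa c)$, and so $r_2/r_1\le\poly(\kappa c)$.

The objectives are $D(x_h,z)\le4\kappa^2$ and $\|x_h-m\|^2\le4\kappa^6$. The required accuracies are $R/J$ and $\sigma^2/W$, where $\sigma\ge1/(42K^3)$ and $W\le J\le c$. So $V/\eta\le\poly(\kappa c)$ as well.

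For the ladder of balls, take $\mathcal X=C_t(y)$. Its radius is at least $r$, so the same argument applies, and it evaluates $\phi$ only on $M$.
\end{proof}

\section{Further work}

Our lower bounds concern $\mu$ and $\rho$. We have not shown that the factor $(\log d)^{\Theta(\log\mu)}$ is needed when $\rho$ is constant. Some dependence on $d$ seems likely, since Cheng and Wang~\cite{cw} have recently embedded expanders in a super-reflexive Banach space. It also remains to decide whether the exponent $O(\log\mu)$ can be reached in polynomial time when $\phi$ cannot be evaluated outside $M$.

\begin{thebibliography}{99}\small
\bibitem{arw} A. Abboud, A. Rubinstein and R. Williams. Distributed PCP theorems for hardness of approximation in P. FOCS 2017. arXiv:1706.06407.
\bibitem{aafm} A. Abdelkader, S. Arya, G. D. da Fonseca and D. M. Mount. Approximate nearest neighbor searching with non-Euclidean and weighted distances. SODA 2019. arXiv:2306.15621.
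\bibitem{amv} A. Abdullah, J. Moeller and S. Venkatasubramanian. Approximate Bregman near neighbors in sublinear time: Beyond the triangle inequality. SoCG 2012. arXiv:1108.0835.
\bibitem{av} A. Abdullah and S. Venkatasubramanian. A directed isoperimetric inequality with application to Bregman near neighbor lower bounds. STOC 2015. arXiv:1404.1191.
\bibitem{ab} M. R. Ackermann and J. Bl\"omer. Coresets and approximate clustering for Bregman divergences. SODA 2009.
\bibitem{alrw} A. Andoni, T. Laarhoven, I. Razenshteyn and E. Waingarten. Optimal hashing-based time-space trade-offs for approximate near neighbors. SODA 2017.
\bibitem{annrw1} A. Andoni, A. Naor, A. Nikolov, I. Razenshteyn and E. Waingarten. Data-dependent hashing via nonlinear spectral gaps. STOC 2018.
\bibitem{annrw2} A. Andoni, A. Naor, A. Nikolov, I. Razenshteyn and E. Waingarten. H\"older homeomorphisms and approximate nearest neighbors. FOCS 2018.
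\bibitem{bregman} L. M. Bregman. The relaxation method of finding the common point of convex sets and its application to the solution of problems in convex programming. USSR Comput. Math. Math. Phys. 7, 1967.
\bibitem{bubeck} S. Bubeck. Convex optimization: Algorithms and complexity. Found. Trends Mach. Learn. 8, 2015.
\bibitem{cayton} L. Cayton. Fast nearest neighbor retrieval for Bregman divergences. ICML 2008.
\bibitem{charikar} M. Charikar. Similarity estimation techniques from rounding algorithms. STOC 2002.
\bibitem{cw} Q. Cheng and Z. Wang. A super-reflexive Banach space whose unit sphere does not uniformly embed into Hilbert space. arXiv:2612.22918, 2026.
\bibitem{fm} L. Forzani and D. Maldonado. Properties of the solutions to the Monge--Amp\`ere equation. Nonlinear Anal. 57, 2004.
\bibitem{frink} A. H. Frink. Distance functions and the metrization problem. Bull. Amer. Math. Soc. 43, 1937.
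\bibitem{hm} S. Har-Peled and M. Mendel. Fast construction of nets in low-dimensional metrics and their applications. SIAM J. Comput. 35, 2006.
\bibitem{indyk} P. Indyk. On approximate nearest neighbors under $\ell_\infty$ norm. J. Comput. Syst. Sci. 63, 2001.
\bibitem{im} P. Indyk and R. Motwani. Approximate nearest neighbors: Towards removing the curse of dimensionality. STOC 1998.
\bibitem{kahane} J.-P. Kahane. Trois notes sur les ensembles parfaits lin\'eaires. Enseign. Math. 15, 1969.
\bibitem{knt} D. Kush, A. Nikolov and H. Tang. Near neighbor search via efficient average distortion embeddings. SoCG 2021. arXiv:2105.04712.
\bibitem{spill} T. Liu, A. W. Moore, A. Gray and K. Yang. An investigation of practical approximate nearest neighbor algorithms. NIPS 2004.
\bibitem{naor} A. Naor. An average John theorem. Geom. Topol. 25, 2021.
\bibitem{ptw} R. Panigrahy, K. Talwar and U. Wieder. Lower bounds on near neighbor search via metric expansion. FOCS 2010.
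\bibitem{pw} T. Pham and H. Wagner. Fast Kd-trees for the Kullback--Leibler divergence and other decomposable Bregman divergences. arXiv:2502.13425, 2025.
\bibitem{reznick} B. Reznick. Sums of even powers of real linear forms. Mem. Amer. Math. Soc. 96, 1992.
\end{thebibliography}

\end{document}
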